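# When Relearning Stops Learning: Critical Confidence Levels in Robust Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust decision maker who rebuilds a credible set after every observation may prefer not to observe. We study sophisticated sampling about a scalar Gaussian mean when each self guards against an error of $z$ posterior standard deviations and the final payoff is affine and monotone in that mean. In the generically unique equilibrium of an exponential-demand pricing problem, the critical level is $z_*=\varphi^{5/2}\approx3.33$, where $\varphi$ is the golden ratio. Below it, the Price of Relearning vanishes as patience and the horizon grow. Above it, the sample size stays bounded even when data are free, and with a sufficiently precise prior at least 89% of the value of information is lost. At high precision and without discounting, the same constant is sharp over sampling schedules for every regular (smooth, strictly curved) problem. For $z\ge6$ and experiments of bounded precision, the sample size in every such problem is bounded in probability, uniformly over horizons, discount factors, and equilibria. For the pricing problem we also solve two repairs. Bounded random deadlines work below $2+\sqrt3$ and fail above it. A radius schedule that maintains level $z$ must at some date rise to about $z^2/4$.

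**Keywords:** Price of Relearning; incomplete learning; robust sequential decisions.

## 1. Introduction

A firm runs a pilot before fixing a price. After each observation it updates its posterior, rebuilds a credible interval at the same level, and decides whether to continue. When it stops, it prices against the worst point of the current interval. The intervals shrink to the truth, so a patient firm with free data might be expected to lose almost nothing from this procedure. We show that the confidence level decides whether this is so.

Yanç (2026) observed that a rebuilt Gaussian interval is wider than the Bayesian continuation of an earlier one. That paper calls the date of origin of an ambiguity set its *vintage*, and calls the initial vintage's loss from later rebuilding the *Price of Relearning*. Its pricing benchmark shows that rebuilding reduces information for myopic policies along a common path of posterior means. It makes no such claim for sophisticated, forward-looking selves. We study those selves, using the same vintages and equilibrium concept, in a model where sampling is optional.

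**Unraveling Principle.** *Sampling hands the final decision to a self who is better informed and more cautious. If the added caution outweighs the added information at one ratio of sample sizes, it does so at every large scale. Each stopping date can then create an earlier one.*

We ask four questions.

*When does waiting pay?* Proposition 3.2 reduces the comparison, for every regular problem at high precision, to one quartic polynomial. The quartic takes negative values exactly when $z>z_*$.

*What happens in equilibrium?* Theorem 4.1 solves exponential-demand pricing with one observation per date. In every equilibrium whose stopping decisions depend only on the date, learning is complete in the patient limit below $z_*$ and bounded above it. For all but countably many $z$ there is no other equilibrium.

*Is this special to one model?* Theorem 5.1 shows that, without discounting and at high precision, $z_*$ is the sharp threshold over sampling schedules in every regular problem. Theorem 5.2 proves collapse for $z\ge6$ under experiments of bounded precision, in every equilibrium, including randomized and history-dependent ones.

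*Can the firm keep its confidence level and still learn?* Theorems 6.1 and 6.2 give the exact limits of bounded random deadlines and of radius design in the pricing problem.

Such levels arise in practice. The projection of a 95% Gaussian credible ellipsoid has $z>z_*$ with six or more parameters, and $z>6$ with 24 or more. Time-uniform confidence sequences require unbounded levels (Howard et al. 2021).

**Relation to the literature.** Sophisticated planning is due to Strotz (1955), and rectangular multiple priors to Epstein and Schneider (2003). It is well known that dynamically inconsistent agents may refuse free information (Wakker 1988, Carrillo and Mariotti 2000, Siniscalchi 2011). Backward unraveling of stopping dates appears under present bias in O'Donoghue and Rabin (1999), and immediate stopping under prospect theory in Ebert and Strack (2018). The comparison of information with bias is familiar from delegation (Dessein 2002). Here all selves share one utility function and discount exponentially. Their conflict comes from the statistical protocol, and their disagreement about the final action vanishes as data accumulate.

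The closest sampling models are Epstein and Ji (2022), with a single time-consistent evaluator, and Auster, Che, and Mierendorff (2024), with sophisticated selves who update prior by prior. Neither rebuilds the ambiguity set. Lim and Park (2026) study the dynamic consistency of statistical decision rules, and Che, Li, and Luo (2026) show that minimax regret can slow inference from given data. Incomplete learning in pricing is classically caused by myopia (Harrison, Keskin, and Zeevi 2012). In our model it is caused by foresight.

## 2. Controlled Sampling and Ambiguity Vintages

### 2.1 Gaussian sampling and the final decision

Dates are $t=0,\ldots,T$, with $T<\infty$. The nominal posterior of $\theta\in\mathbb R$ is $N(m_t,v_t)$, and $n_t=1/v_t$ is its precision. At $t<T$, the current self either stops or chooses $e$ from a finite nonempty set $\mathcal E_t\subset[1,\infty)$. In the second case it observes a draw from $N(\theta,1/e)$, so $n_{t+1}=n_t+e$. Self $T$ must stop.

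Sampling is *unit* if $\mathcal E_t=\{1\}$, *bounded* if $\mathcal E_t\subset[1,\bar e]$ for a fixed $\bar e$, and *$\rho$-geometric* if each $\mathcal E_t$ is a singleton and $n_t=\rho^tn_0$.

At the stopping date $\tau$, an action $a$ is chosen and pays

$$u(a,\theta)=r(a)-\theta c(a),\qquad c(a)\ge0.$$

There are no other rewards or costs. The discount factor is $\beta\in(0,1]$, so data are free when $\beta=1$. The value function $F(\mu)=\max_a u(a,\mu)$ is convex and nonincreasing.

**Definition 2.1 (Regular problem).** A problem is *regular* on a nonempty open interval $\mathcal R$ if the maximum is attained by a Borel selection, $0\le F(\mu)\le Ce^{C|\mu|}$ on $\mathbb R$ for some $C$, and $F$ is twice continuously differentiable with $F''>0$ on $\mathcal R$.

Two examples are the following.

- *Linear-demand pricing* has the payoff used by Yanç: $u(p,\theta)=\alpha p-\theta p^2$, with $\alpha>0$ and $p\in[0,\bar p]$. It is regular on $(\alpha/(2\bar p),\infty)$.
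- *Exponential-demand pricing* with unknown unit cost has $u(p,\theta)=(p-\theta)e^{1-p}$, with $p\in\mathbb R$. The optimal price is $1+\mu$ and $F(\mu)=e^{-\mu}$. It is regular on $\mathbb R$.

### 2.2 Vintages, equilibrium, and welfare

Fix $z>0$ and put $k_s=z\sqrt{n_s}$. Self $s$ builds the family $\{N(m_s+qv_s,v_s):|q|\le k_s\}$, whose means fill the interval $m_s\pm z\sqrt{v_s}$. Bayes' rule preserves $q$ (Yanç 2026, Theorem 9.1). Under candidate $q$, therefore,

$$m_{t+1}-m_t\sim N(q\Delta_t,\Delta_t),\qquad \Delta_t=v_t-v_{t+1}.\tag{1}$$

The worst mean at date $t$ is $\mu_{s,t}=m_t+k_sv_t$ for vintage $s$, and $\hat\mu_t=\mu_{t,t}$ for the fresh vintage.

Each vintage is rectangular. After every sampling decision, nature chooses an adapted $q_t\in[-k_s,k_s]$ in (1). Self $s$ values a policy $\pi$ at

$$V_s^\pi=\inf_q\ \mathbb E^q\big[\beta^{\tau-s}u(a_\tau,\mu_{s,\tau})\big],\tag{2}$$

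conditionally on the current history. We write $\mathbb P_s$ and $\mathbb E_s$ for the choice $q\equiv k_s$. This is the Bayesian predictive law when $\theta\sim N(\hat\mu_s,v_s)$.

In a *subgame-perfect equilibrium* (SPE), every self maximizes (2) at every history, given the later strategies. Strategies may be randomized and history dependent. Nature sees the outcome of any randomization, so a self randomizes only among maximizers. Backward induction gives a pure SPE.

A self who stops at $t$ acts optimally for $\hat\mu_t$ and obtains $F(\hat\mu_t)$. Vintage $s$ would act for $\mu_{s,t}$. The difference is Yanç's reconstruction wedge,

$$w_{st}=(k_t-k_s)v_t=z\sqrt{v_s}\,x_{st}(1-x_{st}),\qquad x_{st}=\sqrt{v_t/v_s}.\tag{3}$$

The Price of Relearning is $\operatorname{PoR}=\sup_\pi V_0^\pi-V_0^{\rm SPE}$. With $Z$ standard normal, define the value of information and the share of it that an equilibrium captures:

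$$\operatorname{VoI}=\mathbb EF(\hat\mu_0+\sqrt{v_0}Z)-F(\hat\mu_0),\qquad S=\frac{V_0^{\rm SPE}-F(\hat\mu_0)}{\operatorname{VoI}}.$$

EC.1 shows that $0\le S\le1$ and that, for a fixed prior,

$$\operatorname{PoR}/\operatorname{VoI}=1-S-o(1)\qquad\text{as }(\beta,T)\to(1,\infty).\tag{4}$$

### 2.3 A minimal sampling paradox

Consider exponential-demand pricing with deterministic precisions, and suppose that sampling will end at a known date $t>s$. Vintage $s$ values the resulting price at $(1+w_{st})e^{-w_{st}}e^{-\mu_{s,t}}$. This decreases in $m_t$, so nature chooses $q\equiv k_s$, and then $\mu_{s,t}\sim N(\hat\mu_s,v_s-v_t)$. The value of waiting divided by the value of stopping is therefore $e^{\Lambda(s,t)}$, where

$$\Lambda(s,t)=\tfrac12(v_s-v_t)-\ell(w_{st})-(t-s)\log(1/\beta),\qquad \ell(w)=w-\log(1+w).\tag{5}$$

Take $\beta=1$, $z=4$, and $n_t=8\cdot4^t$. Then $w_{s,s+1}=\sqrt{v_s}$. Since $\ell(w)\ge w^2/2-w^3/3$,

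$$\Lambda(s,s+1)\le v_s\big(\tfrac13\sqrt{v_s}-\tfrac18\big)<0.$$

Self $T-1$ stops, hence so does self $T-2$, and so on. No observation is ever taken. Yet $\Lambda(0,T)\to v_0/2$: self $0$ would capture almost the whole value of information if all the data were collected and self $T$ set the price.

## 3. When Waiting Pays

To second order, (5) compares the variance resolved by waiting with the square of the wedge. In units of $v_s$, their difference is

$$\psi_z(x)=1-x^2-z^2x^2(1-x)^2,\qquad 0\le x\le1.$$

**Lemma 3.1 (Golden-ratio inequality).** *Let $\varphi=(1+\sqrt5)/2$ and $z_*=\varphi^{5/2}$. Then*

$$\psi_z(x)\ge(1-z^2/z_*^2)(1-x^2),$$

*with equality at $x=1/\varphi$. In particular, $\psi_z\ge0$ on $[0,1]$ if and only if $z\le z_*$.*

*Proof.* The logarithmic derivative of $x^2(1-x)/(1+x)$ is $2/x-2/(1-x^2)$. On $(0,1)$ it vanishes only at $x=1/\varphi$, where the function attains its maximum $\varphi^{-5}$. ∎

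The same quartic governs every regular problem, however the later selves decide when to stop.

**Proposition 3.2 (Local value of waiting).** *Fix a regular problem, a compact interval $I\subset\mathcal R$, and $z,\varepsilon>0$. There is $N$, depending only on these, with the following property. Suppose that $m_s\in I$, that $n_s\ge N$, that self $s$ samples, and that the self who stops acts optimally for $\hat\mu_\tau$. Put $g_s=F''(m_s)v_s/2$ and $x=x_{s\tau}$. Then*

$$V_s^\pi-F(\hat\mu_s)\le g_s\,\mathbb E_s\big[\psi_z(x)+\varepsilon(1-x^2)\big].\tag{6}$$

*If $\beta=1$, then also*

$$V_s^\pi-F(\hat\mu_s)\ge g_s\inf_q\mathbb E^q\big[\psi_z(x)-\varepsilon(1-x^2)\big].\tag{7}$$

*Moreover, $|\operatorname{VoI}-g_0|\le\varepsilon g_0$ whenever $m_0\in I$ and $n_0\ge N$.*

*Proof idea.* Under $\mathbb P_s$, the inherited worst mean is a martingale. Convexity of $F$ rewards its variance and penalizes the squared wedge with the same curvature. Other choices by nature add a favorable drift. EC.1 gives the uniform error bound.

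## 4. The Critical Confidence Level

This section treats exponential-demand pricing with unit sampling. A *calendar equilibrium* is a pure SPE in which the decision to stop depends only on the date.

One always exists, because (5) does not involve the data. Working backward, self $s$ samples if $\Lambda(s,t)>0$ and stops if $\Lambda(s,t)<0$, where $t$ is the next stopping date. If no $\Lambda(s,t)$ vanishes, this is the only SPE. Since $\Lambda(s,t)$ is strictly decreasing in $z$, uniqueness fails for at most countably many $z$, given $n_0$ and $\beta$.

**Theorem 4.1 (Learning dichotomy).** *In exponential-demand pricing with unit sampling, every calendar equilibrium has the following properties.*

*(i) If $z\le z_*$ and $\beta=1$, then $\tau=T$. If $z<z_*$ and $\beta<1$, then*

$$n_\tau\ge\min\big\{n_T,\ (1-z^2/z_*^2)(N_\beta-1)\big\},\qquad N_\beta=\big(2\log(1/\beta)\big)^{-1/2}.$$

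*For $z<z_*$, $\operatorname{PoR}\to0$ as $(\beta,T)\to(1,\infty)$.*

*(ii) If $z>z_*$, there is $N(z)<\infty$ such that, for every prior, $\beta$, and $T$,*

$$\boxed{\,n_\tau\le\max\{\varphi^2n_0,\ N(z)\}.\,}$$

*If $n_0\ge N(z)$, then $S\le0.11$, and hence $\liminf\operatorname{PoR}\ge0.89\operatorname{VoI}$ as $(\beta,T)\to(1,\infty)$.*

*Proof idea.* Every self before $\tau$ must be willing to wait until $\tau$. Above $z_*$, the self with about $1/\varphi^2$ of the final precision is unwilling. Below $z_*$, only discounting can make a self stop. EC.2 gives the complete argument.

Thus, above the threshold, a firm with a precise prior never reduces its posterior standard deviation below $1/\varphi\approx62\%$ of its initial value. Both rebuilding and foresight are needed for this. With $\beta=1$, Bayesian inheritance has zero wedge and samples until $T$. A naive firm, whose selves each expect their own plan to be followed, also samples until $T$.

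**Corollary 4.2 (Growing confidence levels).** *In the same problem, let $k_t=z(n_t)\sqrt{n_t}$, where $z(\cdot)$ is positive and nondecreasing with limit in $(z_*,\infty]$. Then $n_\tau$ is bounded uniformly over $\beta$, $T$, and calendar equilibria.*

This covers confidence sequences with levels growing like $\sqrt{\log n}$ or $\sqrt{\log\log n}$. These sets are designed to remain valid under unlimited sampling, yet the firm that uses them takes a bounded sample.

## 5. Why the Collapse Is Not Special to One Model

### 5.1 Universality of the constant

In a general problem, stopping decisions depend on the data. Proposition 3.2 still identifies the threshold.

**Theorem 5.1 (Sharp threshold over sampling schedules).** *Fix a regular problem and a compact interval $I\subset\mathcal R$, and let $\beta=1$. In each part, $N$ does not depend on $T$ or on the SPE.*

*(i) Let $z<z_*$. There is $N$ such that, for any sets $\mathcal E_t$ and in every SPE, self $s<T$ samples whenever $m_s\in I$ and $n_s\ge N$. For fixed $m_0\in\mathcal R$,*

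$$\lim_{n_0\to\infty}\ \liminf_{T\to\infty}\ \inf_{\rm SPE}S=1.$$

*(ii) Let $z>z_*$, and let sampling be $\rho$-geometric. Suppose that there is a least integer $J\ge1$ with $\psi_z(\rho^{-J/2})\le0$, and that this inequality is strict. There is $N$ such that, in every SPE, a self with $m_s\in I$ and $n_s\ge N$ stops if and only if $J$ divides $T-s$.*

*The hypothesis of (ii) holds for $\rho=\varphi^2$, with $J=1$. It also holds for all $\rho$ sufficiently close to $1$ outside a countable set.*

*Proof idea.* Part (i) combines (7) with Lemma 3.1. Part (ii) is a backward induction on nested intervals of posterior means, which keeps behavior outside $\mathcal R$ from spreading inward. EC.3 gives the details.

### 5.2 Collapse in every equilibrium

With small experiments, a process can jump over a thin stopping region. Selves may also randomize or vary the size of an experiment, and different vintages disagree about the law of $\tau$. None of this restores learning at a high enough level. Write $\mathbb P^\theta$ for the law when the true parameter is $\theta$.

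**Theorem 5.2 (Selection-free collapse).** *Fix a regular problem, bounded sampling, and $z\ge6$.*

*(i) For every prior and every $\theta\in\mathcal R$,*

$$\boxed{\ \lim_{K\to\infty}\ \sup_{\beta,\,T,\,{\rm SPE}}\ \mathbb P^\theta(n_\tau>K)=0.\ }$$

*(ii) For every compact interval $I\subset\mathcal R$, there is $N$ such that $m_0\in I$ and $n_0\ge N$ imply $S\le0.04$ for every $\beta$, $T$, and SPE. Hence $\liminf\operatorname{PoR}\ge0.96\operatorname{VoI}$ as $(\beta,T)\to(1,\infty)$.*

*Proof idea.* The quartic is small for short waits, strongly negative for intermediate waits, and positive again for long waits. Divide the precision axis into geometric blocks. Inductively, every later self expects to complete its own block with probability at most $0.08$. The Neyman–Pearson lemma transfers this bound to the current vintage, so long waits are much less likely than intermediate ones. The current self can then agree to sample only if it too expects a short wait. EC.3 closes the induction and transfers it to $\mathbb P^\theta$.

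The argument uses only one member of each ambiguity set, so it also applies without rectangularity.

**Corollary 5.3 (Other posterior ambiguity sets).** *Suppose instead that self $s$ minimizes expected discounted payoff over laws of a fixed parameter $\theta$, taken from one of the following sets:*

- *the Gaussian family of Section 2.2;*
- *the ball $\{Q:\mathrm{KL}(Q\,\|\,N(m_s,v_s))\le z^2/2\}$;*
- *a Wasserstein ball of order at least one and radius $z\sqrt{v_s}$ about $N(m_s,v_s)$.*

*Under the hypotheses of Theorem 5.2, its part (i) holds with the supremum taken over pure SPEs.*

## 6. Repairing Learning: Deadlines and Radius Design

This section returns to exponential-demand pricing with unit sampling and takes $\beta=1$.

### 6.1 Random deadlines

Unraveling starts from a known last date, so a natural repair is to conceal that date. Let sampling be forced to end at a bounded random date $D$. Its law is known, it is independent of the data, and it is revealed only on arrival. In a calendar equilibrium, voluntary stopping depends only on the date.

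**Theorem 6.1 (Exact limit of bounded random deadlines).** *Consider exponential-demand pricing with unit sampling and $\beta=1$.*

*(i) If $z<2+\sqrt3$, there is $\kappa(z)>0$ with the following property. For every sufficiently large $L$, some deadline with $\kappa(z)L\le n_D\le L+1$ makes $\tau=D$ in the unique SPE.*

*(ii) If $z>2+\sqrt3$, then every bounded deadline and every calendar equilibrium satisfy*

$$\mathbb E\big[n_\tau^{\sqrt3}\big]\le C(z,n_0)<\infty.$$

*Proof idea.* On a logarithmic scale, the incentive to sample is the convolution of the deadline law with $\psi_z(e^{-y})$. This kernel has Laplace transform

$$\int_0^\infty e^{-\lambda y}\psi_z(e^{-y})\,dy=\frac{2\{\lambda^2-(z^2-7)\lambda+12\}}{\lambda(\lambda+2)(\lambda+3)(\lambda+4)}.\tag{8}$$

The transform is negative at some $\lambda>0$ exactly when $z^2>7+4\sqrt3=(2+\sqrt3)^2$. A negative value supplies weights with which the selves' incentive constraints sum to the moment bound. Complex roots can instead be cancelled by a half-wave deadline density. The division into real and complex roots parallels the classical oscillation criterion for delay equations (Győri and Ladas 1991). EC.4 gives both arguments.

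### 6.2 The exact cost of maintaining a confidence level

A second repair lets the level vary. A designer who knows $T$ chooses deterministic levels $z_t\in[z,\bar z]$ and sets $k_t=z_t\sqrt{n_t}$. Here $z$ is the required level and $\bar z$ is the largest level tolerated. Define

$$\Gamma(z)=\max_{0<x\le1}\Big\{\frac zx-\frac{\sqrt{1-x^2}}{x^2}\Big\}.$$

**Theorem 6.2 (Radius frontier).** *Consider exponential-demand pricing with unit sampling and $\beta=1$.*

*(i) If $z\le\bar z<\Gamma(z)$, then $n_\tau\le C(z,\bar z,n_0)$ for every horizon, every schedule in $[z,\bar z]$, and every calendar equilibrium.*

*(ii) If $\bar z\ge\Gamma(z)$, then for every prior and horizon the schedule*

$$k_t=\min\{\bar z\sqrt{n_t},\ z\sqrt{n_T}\}$$

*has levels in $[z,\bar z]$, and its unique SPE has $\tau=T$.*

*(iii) $\Gamma(z)=z$ if and only if $z\le z_*$. For all $z>0$, $\ z^2/4\le\Gamma(z)\le z^2/4+1$.*

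*Proof idea.* The final self uses a level of at least $z$, and every earlier self uses at most $\bar z$. This bounds the wedge from below, and the displayed schedule attains the bound whenever it is positive. EC.4 gives the calculation.

The schedule rebuilds at an inflated level and then switches to Bayesian inheritance for the final stretch. Inheritance from date $0$ would need the initial level $z\sqrt{n_T/n_0}$, which diverges with the horizon. The level $\Gamma(z)$ does not depend on the horizon.

## 7. Discussion and Conclusion

Concentration of ambiguity sets does not make relearning harmless when the decision maker controls the data. In the pricing problem, the limiting Price of Relearning is zero below $\varphi^{5/2}$. Above that level, for precise priors, it is most of the value of information. The constant comes from the geometry of Gaussian updating and does not depend on the curvature of the payoff.

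The results assume a scalar Gaussian parameter and optional sampling. They do not cover operations that necessarily generate information. One range also remains open: for a general regular problem with unit sampling, we prove learning for $z<z_*$ and collapse for $z\ge6$, and we do not determine the outcome in between.

## References

Auster S, Che Y-K, Mierendorff K (2024) Prolonged learning and hasty stopping: The Wald problem with ambiguity. *Amer. Econom. Rev.* 114(2):426–461.

Carrillo JD, Mariotti T (2000) Strategic ignorance as a self-disciplining device. *Rev. Econom. Stud.* 67(3):529–544.

Che Y-K, Li L, Luo T (2026) Learning against nature: Minimax regret and the price of robustness. arXiv:2602.15246.

Dessein W (2002) Authority and communication in organizations. *Rev. Econom. Stud.* 69(4):811–838.

Ebert S, Strack P (2018) Never, ever getting started: On prospect theory without commitment. Working paper.

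Epstein LG, Ji S (2022) Optimal learning under robustness and time-consistency. *Oper. Res.* 70(3):1317–1329.

Epstein LG, Schneider M (2003) Recursive multiple-priors. *J. Econom. Theory* 113(1):1–31.

Győri I, Ladas G (1991) *Oscillation Theory of Delay Differential Equations* (Oxford University Press).

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* 58(3):570–586.

Howard SR, Ramdas A, McAuliffe J, Sekhon J (2021) Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49(2):1055–1080.

Lim C, Park Y (2026) Dynamically consistent statistical decisions. arXiv:2607.10519.

O'Donoghue T, Rabin M (1999) Doing it now or later. *Amer. Econom. Rev.* 89(1):103–124.

Siniscalchi M (2011) Dynamic choice under ambiguity. *Theoret. Econom.* 6(3):379–421.

Strotz RH (1955) Myopia and inconsistency in dynamic utility maximization. *Rev. Econom. Stud.* 23(3):165–180.

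Wakker P (1988) Nonexpected utility as aversion of information. *J. Behav. Decision Making* 1(3):169–175.

Yanç H (2026) The Price of Relearning: Ambiguity provenance in dynamic decisions. arXiv:2608.16255.

---

# Electronic Companion

## EC.1 Proofs for the Value of Waiting

Fix a history at date $s$ and a strategy $q$ of nature. By (1), for $s\le t\le\tau$,

$$\mu_{s,t}=\hat\mu_s+M_t-A_t,\qquad A_t=\sum_{j=s}^{t-1}(k_s-q_j)\Delta_j\in[0,2z\sqrt{v_s}].\tag{9}$$

Here $M_s=0$, and the increments of $M$ are conditionally $N(0,\Delta_j)$. Under $\mathbb P_s$ we have $A=0$.

The process $\exp\{\lambda M_t-\lambda^2(v_s-v_t)/2\}$, stopped at $\tau$, is a martingale. Hence

$$\mathbb E^qe^{\lambda M_\tau}\le e^{\lambda^2v_s/2},\qquad \mathbb P^q\Big(\max_{t\le\tau}|M_t|>y\Big)\le2e^{-y^2/(2v_s)}.\tag{10}$$

Also $|m_t-m_s-M_t|\le z\sqrt{v_s}$. So for each fixed $\kappa>0$, uniformly over policies and $q$,

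$$\mathbb P^q\Big(\max_{s\le t\le\tau}|m_t-m_s|>\kappa v_s^{1/4}\Big)\to0\qquad\text{as }n_s\to\infty.\tag{11}$$

**Proof of (4).** Under $\mathbb P_0$, the variable $\mu_{0,\tau}$ is the posterior mean of $\theta\sim N(\hat\mu_0,v_0)$. Since $u\le F$ and $F\ge0$, Jensen's inequality gives $V_0^\pi\le F(\hat\mu_0)+\operatorname{VoI}$ for every $\pi$. Self $0$ may stop at once, so $0\le S\le1$.

Conversely, let a policy take $t$ predetermined samples and then act optimally for $\mu_{0,t}$. By (9) and monotonicity of $F$, its value is $\beta^t\mathbb EF(\hat\mu_0+\sqrt{v_0-v_t}Z)$, where $v_t\le1/(n_0+t)$. Letting $(\beta,T)\to(1,\infty)$ and then $t\to\infty$ shows that $\sup_\pi V_0^\pi\to F(\hat\mu_0)+\operatorname{VoI}$. ∎

**Proof of Proposition 3.2.** All error terms refer to $n_s\to\infty$. They are uniform over $m_s\in I$, sampling sets, horizons, policies, and $q$. Put $h=F''(m_s)$, $w=w_{s\tau}$, and $G=u(a_\tau,\mu_{s,\tau})$.

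The action is optimal for $\mu_{s,\tau}+w$, and $w\ge0$. Thus

$$0\le G=F(\mu_{s,\tau}+w)+c(a_\tau)w\le F(\mu_{s,\tau}).$$

Define $B=F(\mu_{s,\tau})-G$ and $\widetilde G=F(\hat\mu_s+M_\tau)-B$. Since $F$ is nonincreasing, (9) gives $G\ge\widetilde G$, with equality under $\mathbb P_s$. Define the remainder $R$ by

$$\widetilde G=F(\hat\mu_s)+F'(\hat\mu_s)M_\tau+\tfrac h2(M_\tau^2-w^2)+R.$$

On $\{|M_\tau|\le v_s^{1/4}\}$, every argument of $F$ above lies within $o(1)$ of $m_s$. There $c(a_\tau)=-F'(\mu_{s,\tau}+w)$, so Taylor's theorem gives $B=F''(\xi)w^2/2$ for an intermediate point $\xi$. Uniform continuity of $F''$ near $I$ then gives $|R|\le o(1)(M_\tau^2+w^2)$.

The growth bound on $F$, the bound $0\le B\le F(\mu_{s,\tau})$, and (10) give $\mathbb E^qR^2=O(1)$. By Cauchy–Schwarz and (10), the complementary event contributes $O(\exp(-v_s^{-1/2}/4))=o(v_s^2)$ to $\mathbb E^q|R|$.

Finally,

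$$\mathbb E^qM_\tau=0,\qquad \mathbb E^qM_\tau^2=v_s\mathbb E^q(1-x^2),\qquad w^2\le z^2v_s(1-x^2).$$

Self $s$ samples, so $v_s(1-x^2)\ge v_s-1/(n_s+1)\ge v_s^2/2$ when $n_s\ge1$. Since $h$ is bounded away from zero on $I$,

$$\mathbb E^q\widetilde G-F(\hat\mu_s)=g_s\big\{\mathbb E^q\psi_z(x)+o(1)\,\mathbb E^q(1-x^2)\big\}.$$

Inequality (6) follows from $V_s^\pi\le\mathbb E_s[\beta^{\tau-s}G]\le\mathbb E_s\widetilde G$. Inequality (7) follows from $G\ge\widetilde G$. The same expansion, with $\sqrt{v_0}Z$ in place of $M_\tau$ and $w=0$, gives $\operatorname{VoI}=g_0(1+o(1))$. ∎

## EC.2 Proofs for the Critical Confidence Level

For $w>0$ we have $w^2/2-w^3/3\le\ell(w)<w^2/2$. Under unit sampling, $t-s=n_t(1-x_{st}^2)$. Also $w_{st}\le z\sqrt{v_s}/4$. With $N_\beta=\infty$ when $\beta=1$, formula (5) gives, for $s<t$,

$$\psi_z(x_{st})-(1-x_{st}^2)\frac{n_sn_t}{N_\beta^2}\ <\ 2n_s\Lambda(s,t)\ \le\ \psi_z(x_{st})+\frac{z^3\sqrt{v_s}}{96}.\tag{12}$$

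In a calendar equilibrium, every self before $\tau$ samples and expects to stop at $\tau$. Hence

$$\Lambda(s,\tau)\ge0\qquad\text{for all }s<\tau.\tag{13}$$

**Proof of Theorem 4.1.** (i) Put $\epsilon=1-z^2/z_*^2\ge0$. Suppose that $\tau<T$, and let $t$ be the next stopping date after $\tau$. Then $\Lambda(\tau,t)\le0$. By (12) and Lemma 3.1, this is impossible when $\beta=1$. When $\beta<1$, it implies $n_\tau n_t>\epsilon N_\beta^2$.

If $n_\tau\ge N_\beta$, the claimed bound holds. Otherwise we show that $n_t\le N_\beta+1$. This is immediate if $t=\tau+1$. If $t>\tau+1$, then self $t-1$ samples, so $\Lambda(t-1,t)\ge0$, and (5) gives $n_{t-1}n_t\le N_\beta^2$. In both cases,

$$n_\tau>\frac{\epsilon N_\beta^2}{N_\beta+1}\ge\epsilon(N_\beta-1).$$

Now let $z<z_*$ and $(\beta,T)\to(1,\infty)$. Then $v_\tau\to0$ and $w_{0\tau}\le z\sqrt{v_\tau}\to0$. For $\beta<1$, applying (13) at $s=\tau-1$ gives $\tau\le N_\beta+1$, so $\tau\log(1/\beta)\to0$. Thus $\Lambda(0,\tau)\to v_0/2$. Since

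$$S=\frac{e^{\Lambda(0,\tau)}-1}{e^{v_0/2}-1},\qquad \Lambda(0,0):=0,\tag{14}$$

we obtain $S\to1$ and $\operatorname{PoR}\to0$.

(ii) Suppose that $n_\tau>\varphi^2n_0$. Choose $s\ge0$ with $n_s\le n_\tau/\varphi^2<n_s+1$. Then $s<\tau$. As $n_\tau\to\infty$, we have $x_{s\tau}\to1/\varphi$ and $v_s\to0$, uniformly in the prior, $\beta$, and $T$. The upper bound in (12) tends to $\psi_z(1/\varphi)<0$. This contradicts (13) once $n_\tau$ exceeds a constant $N(z)$.

If $n_0\ge N(z)$, it follows that $x_{0\tau}\in[1/\varphi,1]$. We have

$$\psi_z'(x)=2x\{z^2(1-x)(2x-1)-1\}.\tag{15}$$

For $z=z_*$, the nonzero roots are $1/\varphi$ and $3/2-1/\varphi$. Therefore, on $[1/\varphi,1]$,

$$\psi_z\le\psi_{z_*}\le\psi_{z_*}(3/2-1/\varphi)<0.103.$$

Enlarge $N(z)$ so that $z^3\sqrt{v_0}/96\le0.007$. Then $\Lambda(0,\tau)\le0.11\,v_0/2$. Convexity gives $e^{0.11y}-1\le0.11(e^y-1)$, so (14) yields $S\le0.11$. The last claim follows from (4). ∎

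**Proof of Corollary 4.2.** Choose $z'>z_*$ such that $z(n)\ge z'$ for all large $n$. For large $n_s$ and $t>s$, monotonicity gives $k_t-k_s\ge z'(\sqrt{n_t}-\sqrt{n_s})$. Formula (5) holds with $w_{st}=(k_t-k_s)v_t$, and $\ell$ increases on $[0,\infty)$. The upper bound in (12) therefore holds with $z'$ in place of $z$. The first paragraph of the proof of (ii) now applies. ∎

## EC.3 Proofs for General Decision Problems

Choose $d>0$ such that the closed $d$-neighborhood $I^+$ of $I$ lies in $\mathcal R$. Put

$$I(v)=\{m:\operatorname{dist}(m,I)\le d-v^{1/4}\}.$$

For small $v$, we have $I\subset I(v)\subset I^+$. We apply Proposition 3.2 on $I^+$.

Fix $b\in(0,1)$. If $v_t\le b^2v_s$, then $v_s^{1/4}-v_t^{1/4}\ge(1-\sqrt b)v_s^{1/4}$. So by (11), whenever $m_s\in I(v_s)$,

$$\mathbb P^q\big(m_t\in I(v_t)\text{ for every }t\le\tau\text{ with }v_t\le b^2v_s\big)=1-o(1).\tag{16}$$

All $o(1)$ terms below are uniform in the horizon and the strategies. The threshold $N$ can therefore be fixed before each backward induction begins.

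### Proof of Theorem 5.1

(i) Take $\varepsilon=(1-z^2/z_*^2)/2$ in (7). By Lemma 3.1, any sampling choice exceeds the stopping value by at least

$$g_s\,\varepsilon\inf_q\mathbb E^q(1-x^2)\ge\frac{g_s\,\varepsilon}{n_s+1}>0.$$

For the second claim, choose $I$ with $m_0$ in its interior. By (11) and the first claim, $\tau=T$ with probability $1-o(1)$ under every $q$, as $n_0\to\infty$. On that event, $x_{0\tau}^2\le n_0/(n_0+T)$. The function $\psi_z$ is bounded and continuous, and $\psi_z(0)=1$. So (7), with arbitrarily small $\varepsilon$, and $\operatorname{VoI}=g_0(1+o(1))$ give the limit.

(ii) We prove the assertion by backward induction for all histories with $n_s\ge N$ and $m_s\in I(v_s)$. It holds at $T$.

Let $s<T$, and let $j\in\{1,\ldots,J\}$ be such that $J$ divides $T-s-j$. Then $s+j\le T$. Suppose that self $s$ samples. By (16) with $b=\rho^{-1/2}$ and the induction hypothesis, $\tau=s+j$ with probability $1-o(1)$ under every $q$. By (6) and (7), the gain from sampling is

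$$g_s\{\psi_z(\rho^{-j/2})+o(1)\}.$$

For large $N$, this is positive when $j<J$ and negative when $j=J$. The second case occurs exactly when $J$ divides $T-s$.

Finally, $\psi_z<0$ on an interval about $1/\varphi$. This gives the claim for $\rho=\varphi^2$. The sequence $\rho^{-j/2}$ meets that interval whenever $\rho$ is close to $1$, and it contains a root of $\psi_z$ for only countably many $\rho$. ∎

### Proof of Theorem 5.2

Put $b=1-3/(2z)\in[3/4,1)$.

**Step 1: A pointwise bound.** We claim that

$$\psi_z(x)\le0.03-0.85\cdot\mathbf 1\{x<b\}+1.82\cdot\mathbf 1\{x<0.4\}.\tag{17}$$

The expression in braces in (15) is a concave quadratic. For $z\ge6$, it is positive at $3/4$, at $0.97$, and at $b$. In particular, $\psi_z$ increases on $[3/4,0.97]$.

On $[0.97,1]$, put $\xi=x(1-x)$. Then $1-x^2\le2.04\,\xi$, so $\psi_z\le2.04\,\xi-36\xi^2<0.03$. Thus $\psi_z\le0.03$ on $[3/4,1]$, which contains $[b,1]$.

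On $[0.4,b]$, the derivative can change sign only from negative to positive. The maximum is therefore at an endpoint, and

$$\psi_z(0.4)\le0.84-36(0.24)^2<-1,\qquad \psi_z(b)=1-\tfrac{13}4b^2\le-\tfrac{53}{64}<-0.82.$$

On $[0,0.4)$ we use $\psi_z\le1$. This proves (17).

**Step 2: Every self expects a short wait.** We show that there is $N$ such that, in every SPE,

$$n_s\ge N,\quad m_s\in I(v_s)\qquad\Longrightarrow\qquad\mathbb P_s(x_{s\tau}<b)\le0.08.\tag{18}$$

Use backward induction. The probability is zero if self $s$ stops, and in particular if $s=T$. It suffices to prove the bound conditionally on each sampling choice that self $s$ uses in equilibrium.

Set $\sigma_0=s$. Let $\sigma_{i+1}$ be the first date $t\le\tau$ with $v_t<b^2v_{\sigma_i}$, or $\infty$ if there is none. Put

$$p=\mathbb P_s(x_{s\tau}<b)=\mathbb P_s(\sigma_1<\infty).$$

Precision increments are at most $\bar e$, so $x_{s\sigma_i}=b^i-o(1)$ for $i=1,2$ whenever $\sigma_i$ is finite. Since $b^3\ge27/64>0.4$, for large $N$ the event $\{x_{s\tau}<0.4\}$ implies $\sigma_3<\infty$.

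Condition on a history at $t=\sigma_i$, where $i\in\{1,2\}$ and $m_t\in I(v_t)$. The induction hypothesis gives $\mathbb P_t(\sigma_{i+1}<\infty)\le0.08$. We transfer this bound to $\mathbb P_s$.

Under a constant $q$, the later means can be realized as $m_j=m_t+W(v_t-v_j)$, where $W$ is a Brownian motion with drift $q$, independent of the selves' randomization. This is valid because $v_{j+1}$ is chosen at date $j$. The event $\{\sigma_{i+1}<\infty\}$ is determined by decisions at dates $j$ with $v_j\ge b^2v_t$. It thus depends only on the randomization and on $W$ restricted to $[0,(1-b^2)v_t]$.

The laws $\mathbb P_t$ and $\mathbb P_s$ correspond to the drifts $k_t$ and $k_s$. Their likelihood ratio on this interval is monotone in the terminal value of $W$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$\mathbb P_s(\sigma_{i+1}<\infty\mid\text{history at }t)\le\Phi\big(\Phi^{-1}(0.08)+d_i\big),$$

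where

$$d_i=(k_t-k_s)\sqrt{(1-b^2)v_t}=z(1-b^i)\sqrt{1-b^2}+o(1).$$

The main terms are $\frac32\sqrt{1-b^2}$ for $i=1$ and $\frac32(1+b)\sqrt{1-b^2}$ for $i=2$. Both decrease on $[3/4,1)$, so they are less than $0.993$ and $1.737$, respectively. For large $N$, therefore, $d_1\le1$ and $d_2\le1.75$.

Since $\Phi^{-1}(0.08)<-1.4$, the two conditional probabilities are at most $\Phi(-0.4)<0.345$ and $\Phi(0.35)<0.637$. Their product is less than $0.22$. By (16), the excluded histories have probability $o(1)$. Hence

$$\mathbb P_s(x_{s\tau}<0.4)\le0.22\,p+o(1).$$

Taking expectations in (17) gives

$$\mathbb E_s\psi_z(x_{s\tau})\le0.03-0.44\,p+o(1).\tag{19}$$

The sampling choice is at least as good as stopping. By (6), the left side of (19) is therefore at least $-o(1)$. It follows that $p\le0.03/0.44+o(1)\le0.08$ for large $N$. This proves (18).

**Step 3: Proof of (ii).** If stopping is optimal for self $0$, then $S=0$. Otherwise (6) and (19) give $V_0^{\rm SPE}-F(\hat\mu_0)\le g_0(0.03+o(1))$. Since $\operatorname{VoI}=g_0(1+o(1))$, we obtain $S\le0.04$ for large $N$. Now apply (4).

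**Step 4: Proof of (i).** Choose $I$ with $\theta$ in its interior. Under $\mathbb P^\theta$, realize the data through a standard Brownian motion $W$, so that $m_t=m(n_t)$ with

$$n\,m(n)=n_0m_0+\theta(n-n_0)+W(n-n_0).$$

Fix $A>0$. Let $t_j$ be the first date $t\le\tau$ with $n_t\ge4^j$. Call $j$ a *trial* if $t_j$ exists and $\sqrt{n_{t_j}}\,|m_{t_j}-\theta|\le A$. We consider only $j\ge j_0$, where $j_0$ is so large that $4^j\ge\max\{N,n_0\}$, every trial has $m_{t_j}\in I$, and $(4^j+\bar e)/b^2<4^{j+1}$.

At a trial, write $t=t_j$. By (18), the event $H=\{n_\tau\le n_t/b^2\}$ has $\mathbb P_t$-probability at least $0.92$. It depends only on the randomization and on the data over the next precision interval of length $L=(b^{-2}-1)n_t$.

The average of these data has law $N(\theta,1/L)$ under $\mathbb P^\theta$, and law $N(\hat\mu_t,v_t+1/L)$ under $\mathbb P_t$. Given the average, the path has the same bridge law under both. Moreover, $Lv_t=b^{-2}-1$ and $|\hat\mu_t-\theta|\le(A+z)\sqrt{v_t}$. The relative entropy of $\mathbb P_t$ with respect to $\mathbb P^\theta$ on this interval is thus at most a constant $C(A,z)$. Data processing gives

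$$0.92\,\log\frac1{\mathbb P^\theta(H\mid\text{history at }t)}\le C(A,z)+\log2.$$

So at each trial, sampling ends before precision $4^{j+1}$ with conditional probability at least some $p_0(A,z)>0$. The probability of surviving $\nu$ trials is at most $(1-p_0)^\nu$.

Now define events that do not depend on the equilibrium:

$$U_j=\Big\{\sup_{4^j\le n\le4^j+\bar e}\sqrt n\,|m(n)-\theta|\le A\Big\}.$$

On $\{n_\tau>4^{j_1+1}\}$, every $j\in[j_0,j_1]$ for which $U_j$ occurs is a survived trial. Hence, for all $\beta$, $T$, and SPEs,

$$\mathbb P^\theta(n_\tau>4^{j_1+1})\le(1-p_0)^\nu+\mathbb P^\theta(\text{fewer than }\nu\text{ of }U_{j_0},\ldots,U_{j_1}\text{ occur}).$$

We have $\mathbb P^\theta(U_j)\to\mathbb P(|Z|\le A)$. By Fatou's lemma, infinitely many $U_j$ occur with at least this probability. As $j_1\to\infty$, the right side therefore has limit at most $(1-p_0)^\nu+\mathbb P(|Z|>A)$. Let $\nu\to\infty$ and then $A\to\infty$. ∎

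### Proof of Corollary 5.3

Each listed set contains $N(\hat\mu_s,v_s)$, and $\hat\mu_s$ is its largest mean. For the relative-entropy ball, the second fact follows from $\mathrm{KL}(Q\|N(m,v))\ge(\mathbb E_Q\theta-m)^2/(2v)$. For the Wasserstein ball, it holds because the distance bounds the difference of means.

A self who stops therefore acts optimally for $\hat\mu_s$ and obtains $F(\hat\mu_s)$. The value of sampling is at most its value under $N(\hat\mu_s,v_s)$, which is $\mathbb E_s[\beta^{\tau-s}u(a_\tau,\mu_{s,\tau})]$. Thus (6) holds. In a pure SPE, a self samples only if this is at least as good as stopping. Steps 1, 2, and 4 use no other property of the evaluator. ∎

## EC.4 Proofs for Deadlines and Radius Design

### Proof of Theorem 6.1

Suppose that the stopping date is independent of the data. The payoff at every possible stopping date decreases in the posterior mean, so (9) shows that nature again chooses $q\equiv k_s$. The value of sampling divided by the value of stopping is then $\mathbb E[e^{\Lambda(s,\tau)}\mid D>s]$.

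Formula (8) follows by integrating

$$\psi_z(e^{-y})=1-e^{-2y}-z^2(e^{-2y}-2e^{-3y}+e^{-4y}).$$

(i) For $z\le z_*$, a deterministic deadline works, since every $\Lambda(s,t)$ is positive by (12) and Lemma 3.1. For $z_*<z<2+\sqrt3$, put

$$\eta=(z^2-7)/2,\qquad\omega=\sqrt{12-\eta^2}>0.$$

Let $X$ have density $f$ proportional to $e^{\eta y}\sin(\omega y)$ on $[0,\pi/\omega]$. Its Laplace transform is a positive multiple of

$$\frac{1+e^{(\eta-\lambda)\pi/\omega}}{\lambda^2-2\eta\lambda+12}.$$

The denominator cancels the quadratic in (8). By uniqueness of Laplace transforms, the function

$$H(y)=\int_0^yf(y')\,\psi_z(e^{-(y-y')})\,dy'$$

is a positive multiple of $\chi(y)+e^{\eta\pi/\omega}\chi(y-\pi/\omega)$. Here $\chi$ is the convolution on $[0,\infty)$ of $1$, $e^{-2y}$, $e^{-3y}$, and $e^{-4y}$, extended by zero to negative arguments. Thus $H$ is positive and increasing on $(0,\infty)$.

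Set $D=\lceil Le^{-2X}-n_0\rceil$. Then $Le^{-2X}\le n_D<Le^{-2X}+1$, so we may take $\kappa(z)=e^{-2\pi/\omega}$. Extend $\psi_z$ by zero on $[1,\infty)$. The extension is uniformly continuous.

A self with $\mathbb P(D>s)>0$ has $n_s=Le^{-2y}$ for some $y>0$. We claim that, for large $L$, every such self satisfies

$$\mathbb E\,\psi_z\big(\sqrt{n_s/n_D}\big)>0.\tag{20}$$

Since $\psi_z(1)=0$ and $\psi_z'(1-)=-2$, we can choose $y_0>0$ with $\psi_z>0$ on $[e^{-2y_0},1)$. There are two cases.

- If $y\le y_0$ and $L$ is large, then $\sqrt{n_s/n_D}$ lies in that interval on $\{D>s\}$, and the integrand is zero elsewhere. This gives (20).
- If $y>y_0$, the expectation in (20) equals $H(y)+o(1)$ as $L\to\infty$, uniformly in $y$. Since $H(y)\ge H(y_0)>0$, (20) again holds.

Suppose that all later selves sample until the deadline. By $e^\Lambda-1\ge\Lambda$, (12), and (20), self $s$ strictly prefers to sample. Backward induction gives a unique SPE, in which $\tau=D$.

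(ii) In a calendar equilibrium, $\tau$ is the minimum of $D$ and a deterministic date. The event $\{\tau>s\}$ is either empty or equal to $\{D>s\}$, and in the second case self $s$ samples. So, for every $s$,

$$\mathbb E\big[\mathbf 1\{\tau>s\}(e^{\Lambda(s,\tau)}-1)\big]\ge0.$$

By (12), there is $C=C(z,n_0)$ such that $2n_s(e^{\Lambda(s,t)}-1)\le\psi_z(x_{st})+Cn_s^{-1/2}$. Put $\gamma=\sqrt3$. Multiplying the constraint of self $s$ by $2n_s^\gamma$ and summing over the finitely many dates gives $\mathbb E\,\Sigma(\tau)\ge0$, where

$$\Sigma(t)=\sum_{s<t}n_s^{\gamma-1}\Big\{\psi_z\big(\sqrt{n_s/n_t}\big)+Cn_s^{-1/2}\Big\}.$$

By convergence of Riemann sums,

$$\frac{\Sigma(t)}{n_t^\gamma}\longrightarrow\int_0^1\xi^{\gamma-1}\psi_z(\sqrt\xi)\,d\xi\qquad\text{as }t\to\infty.$$

The limit is twice the value of (8) at $\lambda=2\sqrt3$. It is negative because $z^2>7+4\sqrt3$. Hence there are constants $C_1,C_2>0$, depending only on $z$ and $n_0$, with $\Sigma(t)\le C_1-C_2n_t^\gamma$ for all $t\ge0$. Therefore $\mathbb E\,n_\tau^\gamma\le C_1/C_2$. ∎

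### Proof of Theorem 6.2

For a general schedule, writing $x=x_{st}$,

$$w_{st}=\sqrt{v_s}\,(z_tx-z_sx^2).$$

Formula (5) remains valid when $w_{st}>-1$. When $w_{st}\le-1$, waiting has nonpositive value, and we set $\Lambda(s,t)=-\infty$. Condition (13) continues to hold.

(i) Since $z\le\bar z<\Gamma(z)$, there is $x_0\in(0,1)$ with

$$zx_0-\bar zx_0^2>\sqrt{1-x_0^2}.$$

If $n_\tau\ge n_0/x_0^2$, choose $s$ with $n_s\le x_0^2n_\tau<n_s+1$. Then $x=x_{s\tau}\to x_0$ as $n_\tau\to\infty$, and $w_{s\tau}\ge\sqrt{v_s}(zx-\bar zx^2)$. The function $\ell$ increases on $[0,\infty)$, and $\ell(w)\sim w^2/2$ at zero. So, uniformly over schedules,

$$2n_s\Lambda(s,\tau)\le1-x_0^2-(zx_0-\bar zx_0^2)^2+o(1).$$

The right side is eventually negative, which contradicts (13).

(ii) Taking $x=1$ in the definition of $\Gamma$ gives $\bar z\ge z$. The levels $z_t=\min\{\bar z,z\sqrt{n_T/n_t}\}$ therefore lie in $[z,\bar z]$, and $z_T=z$. For $s<T$ and $x=x_{sT}$, the definition of $\Gamma$ gives

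$$0\le w_{sT}=\sqrt{v_s}\,\max\{zx-\bar zx^2,0\}\le\sqrt{v_s(1-x^2)}=\sqrt{v_s-v_T}.$$

Since $\ell(0)=0$ and $\ell(w)<w^2/2$ for $w>0$, we have $\Lambda(s,T)>0$. By backward induction, every self before $T$ strictly prefers to sample.

(iii) The equality $\Gamma(z)=z$ holds if and only if $zx(1-x)\le\sqrt{1-x^2}$ on $(0,1]$. By Lemma 3.1, this is equivalent to $z\le z_*$.

With $y=1/x$, we have $\Gamma(z)=\max_{y\ge1}\{zy-y\sqrt{y^2-1}\}$, and

$$y^2-1\le y\sqrt{y^2-1}\le y^2.$$

The first inequality gives $\Gamma(z)\le z^2/4+1$. For $z\ge2$, the second gives $\Gamma(z)\ge z^2/4$ on taking $y=z/2$. For $z<2$, we have $\Gamma(z)\ge z\ge z^2/4$. ∎
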